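# EMPIRICAL BAYES SELECTION OF THE HIGHEST PROBABILITY OF SUCCESS UNDER ARBITRARY STOPPING RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider nonparametric empirical Bayes selection of the best of $k$ Bernoulli populations under linear loss. The success probabilities have independent unknown priors, and the same almost surely terminating sequential design is used at every stage. We prove that the Bayes risk is asymptotically attainable for all priors if and only if no population has a bounded sample size. One monotone rule, which needs no knowledge of the design, then attains it.

When the populations are sampled independently by a common stopping rule, the minimax regret after $n$ stages lies between two powers of an explicit quantity, which depends only on the distribution of the sample size for a fair coin. In particular, every unbounded nonrandomized stopping rule gives regret $O(kn^{-1/20})$ uniformly over all priors, although for some such rules the minimax regret is not $O(n^{-2/5})$. If the sample size has exponential tails uniformly in the success probability, the proposed rule is minimax within a factor of order $k(\log n)^6$.

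## 1. INTRODUCTION

Suppose that $k$ treatments are tried on patients in order to choose the one with the highest probability of success. The trials can be organized in many ways. One may fix their number, continue until a given number of failures, apply a sequential test, or let the outcomes decide which treatment is tried next. If the prior distribution is known, the best terminal decision depends only on the numbers of successes and failures, whichever design is used.

When the prior is unknown and the problem recurs, the empirical Bayes approach of Robbins (1956) tries to reach the Bayes risk by learning from earlier stages. Now the design matters. As Robbins observed, a fixed number $N$ of trials identifies $N$ moments of the prior, whereas the posterior mean involves $N+1$. The usual remedy, applied to selection by Gupta and Liang (1988), is an extra trial at each stage. The benchmark is then the Bayes risk for fewer trials than were performed. In contrast, Liang (1989) showed that under negative binomial (inverse) sampling a monotone selection rule attains the full Bayes risk. This leads to two questions. Which designs allow the Bayes risk to be attained? How quickly can it be approached?

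Sequential binomial plans were studied from the viewpoint of unbiased estimation by Girshick, Mosteller and Savage (1946) and DeGroot (1959). Recent work on binomial data with fixed sample sizes either accepts partial identification (Kline and Walters, 2021) or competes with a restricted class of estimators (Chen and Lei, 2025). The closest work on general designs is that of Adusumilli, Gu and Tao (2026). For normal outcomes, they show that the prior can be fitted by likelihood without knowing the design, treating each arm separately, and they prove regret consistency. We use their observation about the likelihood. However, one normal observation per stage already identifies the prior, so the obstacle found by Robbins does not arise in their setting.

In this paper we answer the first question for every Bernoulli design: each population must have an unbounded sample size, and this is sufficient. For the second question, let the populations be sampled independently by a common stopping rule. We characterize the stopping rules for which the minimax regret decreases polynomially. They include every unbounded nonrandomized rule, with an exponent and a constant that do not depend on the rule. Thus a single outcome sequence along which sampling never ends is enough, however improbable its initial segments may be.

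Section 2 formulates the problem, and Section 3 constructs a monotone selection rule from a weighted likelihood. The two characterizations are proved in Section 4. Section 5 shows that the rule is minimax up to logarithms, for fixed $k$, under every stopping rule with uniformly exponential tails. It also gives conditions for the rate $n^{-1/2}$, and an example in which that rate is impossible.

## 2. FORMULATION OF THE EMPIRICAL BAYES PROBLEM

Let $\pi_1,\dots,\pi_k$, $k\ge2$, yield independent Bernoulli trials with success probabilities $p_1,\dots,p_k\in(0,1)$. After each finite history, a *design* either names the population for the next trial or stops. It may use an auxiliary randomization. We assume that it stops with probability one at every point of $(0,1)^k$. The data of one stage are the ordered list of trials and outcomes. The *record* $W_i$ is the binary string of outcomes from $\pi_i$, and $\tau_i$ is its length.

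For a string $w$ of length $|w|$ with $x(w)$ successes, put
$$f_w(p)=p^{x(w)}(1-p)^{|w|-x(w)}.$$
Let $w_{(j)}$ denote the first $j$ letters of $w$, or all of $w$ if $|w|<j$. The likelihood of one stage is $\prod_i f_{W_i}(p_i)$ times a factor free of the parameters. Hence the events of positive probability are the same at all parameter points. We call $\tau_i$ *unbounded* if $P(\tau_i>m)>0$ for every $m$.

The loss from selecting $\pi_i$ is $\max_j p_j-p_i$. The prior is $\mathbf G=G_1\times\dots\times G_k$, where the $G_i$ are arbitrary unknown distributions on $(0,1)$. For a measure $H$ write $H[g]=\int g\,dH$, and for a prior $H$ put
$$\varphi_H(w)=H[pf_w]/H[f_w].$$
The posterior mean of $p_i$ is $\varphi_{G_i}(W_i)$, and a Bayes rule selects a population for which it is largest.

An empirical Bayes rule $d_n$ also uses the data from $n$ earlier independent stages with the same design and prior. If it selects $\pi_I$, its overall risk exceeds the minimum Bayes risk by the *regret*
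$$D(\mathbf G,d_n)=E\big[\max_i\varphi_{G_i}(W_i)-\varphi_{G_I}(W_I)\big].\tag{2.1}$$

**Definition 2.1.** The sequence $\{d_n\}$ is *asymptotically optimal* at $\mathbf G$ if $D(\mathbf G,d_n)\to0$.

We describe a stopping rule for one population as follows.

**Definition 2.2.** A *plan* is a function $a$ on binary strings with $a(\emptyset)=1$ and $0\le a(w0)=a(w1)\le a(w)$, such that $b(w)=a(w)-a(w0)$ satisfies $\sum_w b(w)f_w(p)=1$ for $0<p<1$. It is *nonrandomized* if $a$ takes only the values 0 and 1.

After observing $w$, the plan continues with probability $a(w0)/a(w)$. Its record $W$, of length $\tau$, satisfies
$$P_p(W\text{ begins with }w)=a(w)f_w(p),\qquad P_p(W=w)=b(w)f_w(p).\tag{2.2}$$
We write $P_H$ for probability when $p$ has prior $H$.

**Lemma 2.1.** Fix a design, an index $i$, and the priors $G_j$, $j\ne i$. Given $p_i$, the record $W_i$ has the distribution (2.2) for some plan $a_i$.

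*Proof:* Draw an infinite outcome sequence for each population in advance. Let $Z$ consist of the auxiliary randomization and the parameters and sequences of the other populations. Let $A_w$ be the set of values of $Z$ for which at least $|w|$ trials are taken from $\pi_i$ when its sequence begins with $w$. The decision to take a trial precedes its outcome, so $A_w$ is well defined and $A_{w0}=A_{w1}\subset A_w$. Since $Z$ is independent of $p_i$ and of the sequence of $\pi_i$, we may take $a_i(w)=P(Z\in A_w)$. ∎

We speak of a *common plan* when the populations are sampled independently by the same plan. Its minimax regret is
$$R_n=\inf_{d_n}\sup_{\mathbf G}D(\mathbf G,d_n),$$
where the rules in the infimum may depend on the plan. Below, $C$ and $c$ denote positive constants, which are absolute unless stated otherwise.

## 3. THE PROPOSED SELECTION RULE

Let $W_{i1},\dots,W_{in}$ be the past records of $\pi_i$. For a prior $H$ on $(0,1)$, define
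$$\ell_{in}(H)=\sum_{T=1}^\infty(T+1)^{-4}\sum_{j=1}^n\log H\big[f_{(W_{ij})_{(T)}}\big].\tag{3.1}$$
This is a weighted sum of the mixture log likelihoods of Kiefer and Wolfowitz (1956), one for each truncation of the records. It is concave in $H$ and is a continuous function of finitely many moments of $H$.

Choose $\hat G_{in}$ with $\ell_{in}(\hat G_{in})\ge\sup_H\ell_{in}(H)-1$. For a measurable choice, take the first such prior in a list of all finitely supported priors with rational atoms and weights. With $U$ the uniform distribution, put
$$G^*_{in}=(n\hat G_{in}+U)/(n+1).\tag{3.2}$$
The rule $d_n^*$ selects a population maximizing $\varphi_{G^*_{in}}(W_i)$, breaking ties uniformly at random. The design does not enter its definition.

**Remark 3.1.** The Cauchy–Schwarz inequality gives $\varphi_H(w0)\le\varphi_H(w)\le\varphi_H(w1)$. Thus $d_n^*$ is monotone: a further success of $\pi_i$, or a further failure of another population, cannot lower the probability of selecting $\pi_i$.

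Now fix one population with plan $a$ and prior $G$, and drop the index $i$. For discrete distributions let $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Let $h_T=h_T(G,H)$ be this distance between the laws of $W_{(T)}$ under the priors $G$ and $H$, and let $h_\infty$ refer to $W$ itself. Then $h_T$ is nondecreasing in $T$.

**Lemma 3.1.** For every plan, every $G$ and every $T\ge1$,
$$E\,h_T^2(G,G_n^*)\le16(T+1)^4/n.$$

*Proof:* The length and the number of successes of $W_{(T)}$ form a sufficient statistic with at most $(T+1)^2$ values. Let $Q_{H,T}$ be its law under $H$, and let $\hat Q_T$ be its empirical law. By sufficiency, $h_T(G,H)=h(Q_{G,T},Q_{H,T})$.

Put $K_T(H)=\sum\hat Q_T\log(\hat Q_T/Q_{H,T})$ and $K(H)=\sum_{T\ge1}(T+1)^{-4}K_T(H)$. By (2.2), $nK(H)+\ell_n(H)$ does not depend on $H$. Therefore $K(\hat G_n)\le K(G)+1/n$.

The Kullback–Leibler divergence lies between $h^2$ and the chi-square divergence. The upper bound gives $EK_T(G)\le(T+1)^2/n$, so $EK(G)\le1/n$. The lower bound and the triangle inequality give
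$$E\sum_{T\ge1}(T+1)^{-4}h_T^2(G,\hat G_n)\le2EK(G)+2EK(\hat G_n)\le6/n.$$
Finally $h_T^2(\hat G_n,G_n^*)\le2/(n+1)$, and another use of the triangle inequality completes the proof. ∎

**Remark 3.2.** Put $\nu=G-H$. Under $G$, the law of $W_{(j)}$ gives mass $a(v)G[f_v]$ to each string $v$ of length $j$. Writing $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$, we obtain for $|v|\le T$
$$\sqrt{a(v)}\,|\nu[f_v]|\le2h_T.\tag{3.3}$$
The same factorization and the Cauchy–Schwarz inequality give, for $j\le T$,
$$\sum_{|v|=j}a(v)|\nu[f_v]|\le h_T\min\big\{2,\;2P_G(\tau\ge j)^{1/2}+h_T\big\}.\tag{3.4}$$

## 4. ASYMPTOTIC OPTIMALITY AND RATES OF CONVERGENCE

For a plan, consider the distribution of the sample size when $p=1/2$, and define
$$q_m=P_{1/2}(\tau=m),\qquad u_m=P_{1/2}(\tau>m),$$
$$t_{mn}=\frac{2^{-m}q_m}{\sqrt{1+nu_m}},\qquad\rho_n=\max_{m\ge0}t_{mn}.\tag{4.1}$$
Thus $\rho_n$ is large when some sample size is common but longer records are scarce. Let $\rho_{in}$ be this quantity for the plan $a_i$ of Lemma 2.1.

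**Theorem 4.1.** For every design and every product prior,
$$D(\mathbf G,d_n^*)\le C\sum_{i=1}^k\big(\rho_{in}^{1/10}+n^{-1/20}\big).\tag{4.2}$$
Moreover, the following are equivalent.

(a) Each of $\tau_1,\dots,\tau_k$ is unbounded.

(b) The sequence $\{d_n^*\}$ is asymptotically optimal at every product prior.

(c) Some sequence of rules is asymptotically optimal at every product prior.

**Theorem 4.2.** For every common plan and every $n\ge1$,
$$\rho_n^2/96\le R_n\le\sup_{\mathbf G}D(\mathbf G,d_n^*)\le Ck\big(\rho_n^{1/10}+n^{-1/20}\big).$$

For a fixed plan, $\sqrt n\,\rho_n$ is bounded away from zero. So the last term can be dropped if $C$ is allowed to depend on the plan.

**Corollary 4.1.** Consider a common plan.

(i) If it is nonrandomized and unbounded, then $\sup_{\mathbf G}D(\mathbf G,d_n^*)\le Ckn^{-1/20}$.

(ii) In general, $R_n=O(n^{-\alpha})$ for some $\alpha>0$ if and only if there are $\gamma,\beta>0$ such that
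$$u_m\ge\gamma(2^{-m}q_m)^\beta\quad\text{for all }m.\tag{4.3}$$

For example, a Poisson sample size independent of the outcomes satisfies (4.3), while an independent sample size with $u_m=\exp(-m!)$ does not.

The proofs require several lemmas. For priors $G,H$ and $\nu=G-H$, define
$$\begin{aligned}\Delta_m(G,H)&=\sum_{|w|=m}b(w)G[f_w]\,|\varphi_G(w)-\varphi_H(w)|\\&=\sum_{|w|=m}b(w)\big|\nu[(p-\varphi_H(w))f_w]\big|.\end{aligned}\tag{4.4}$$
The two expressions agree because $H[(p-\varphi_H(w))f_w]=0$. Clearly $\Delta_m\le P_G(\tau=m)$.

When $d_n^*$ and a Bayes rule select different populations, the difference in (2.1) is at most the sum of the errors in their two estimated posterior means. Hence
$$D(\mathbf G,d_n^*)\le\sum_{i=1}^kE\sum_{m\ge0}\Delta_m(G_i,G_{in}^*),\tag{4.5}$$
where the $i$th term is computed with the plan $a_i$.

The polynomials in (4.4) have degree $m+1$, one more than the length of the record. The first lemma expands them along an arbitrary string.

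**Lemma 4.1.** Let $F(p)=\pm\prod_{i=1}^d(p-r_i)$ with all $r_i\in[0,1]$, and let $z$ be any string of length $d$. Then
$$F=\sum_{j=0}^dc_jf_{z_{(j)}},\qquad|c_j|\le\binom dj.$$

*Proof:* We have $f_{z_{(j)}}(p)=\pm\prod_{i\le j}(p-\xi_i)$, where $\xi_i=1-z_i\in\{0,1\}$. By Newton's interpolation formula, the expansion holds with $c_j$ equal, up to sign, to a divided difference of $F$ of order $j$ with nodes in $[0,1]$. So $|c_j|\le\max_{[0,1]}|F^{(j)}|/j!$. But $F^{(j)}/j!$ is a sum of $\binom dj$ products of factors bounded by 1 on $[0,1]$. ∎

**Lemma 4.2.** We have $\Delta_m(G,H)\le2^mq_m$ and, if $u_m>0$,
$$\Delta_m(G,H)\le4^{m+1}q_mu_m^{-1/2}h_{m+1}.$$
Consequently,
$$E\Delta_m(G,G_n^*)\le C(m+2)^2\,8^m\,t_{mn}.\tag{4.6}$$

*Proof:* The first bound follows from $\sum_{|w|=m}b(w)=2^mq_m$. Next, $u_m$ is the average of $a(z)$ over the strings of length $m+1$. So one such string $z$, and each of its initial segments, has $a\ge u_m$. Expand $(p-\varphi_H(w))f_w$ along this $z$. Lemma 4.1 and (3.3) give
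$$\big|\nu[(p-\varphi_H(w))f_w]\big|\le2^{m+2}u_m^{-1/2}h_{m+1},$$
which proves the second bound. Lemma 3.1 and the smaller of the two bounds yield (4.6). ∎

Lemma 4.2 is useful only for short records. The next lemma handles longer ones by expanding along the end of the record itself. It holds for every plan and requires no information beyond trial $m$. A related cancellation of a leading coefficient appears, for a fixed sample size, in the approximate Stein identity of Chen and Lei (2025).

**Lemma 4.3.** For integers $1\le s\le m$ and $l=m+1-s$,
$$\Delta_m(G,H)\le2\cdot3^sh_m+2\Big(\frac{s}{el}\Big)^{s/2}.$$

*Proof:* Write a string of length $m$ as $w=vz$, with $|v|=l$ and $|z|=s-1$, and put $\bar v=x(v)/l$. Choose $\sigma=\pm1$ so that $(p-\varphi_H(w))f_z$ and $\sigma(p-\bar v)^s$ have the same leading coefficient. Expand both along the string $z0$ by Lemma 4.1 and subtract. The terms of degree $s$ cancel. Multiplying by $f_v$ gives
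$$(p-\varphi_H(w))f_w=\sum_{j=0}^{s-1}c_j(w)f_{w_{(l+j)}}+\sigma(p-\bar v)^sf_v,\qquad|c_j(w)|\le2\binom sj.\tag{4.7}$$

A string of length $l+j$ has $2^{s-1-j}$ extensions of length $m$, and $b(w)\le a(w_{(l+j)})$. By (3.4), the sum in (4.7) therefore contributes to (4.4) at most
$$\sum_{j=0}^{s-1}2\binom sj2^{s-1-j}\cdot2h_m\le2\cdot3^sh_m.$$

Since $b\le1$, the last term of (4.7) contributes at most
$$2^{s-1}(G+H)\Big[\sum_{|v|=l}|p-\bar v|^sf_v\Big]\le2^s\sup_pE_p|\bar X_l-p|^s,$$
where $\bar X_l$ is the mean of $l$ Bernoulli trials. For $y\ge0$ and $\lambda>0$ we have $y^s\le(s/(e\lambda))^se^{\lambda y}$. Hoeffding's (1963) bound gives $E_pe^{\lambda|\bar X_l-p|}\le2e^{\lambda^2/(8l)}$. Taking $\lambda=2\sqrt{ls}$, we obtain $E_p|\bar X_l-p|^s\le2(s/(4el))^{s/2}$, and the lemma follows. ∎

**Lemma 4.4.** If $H\ge U/(n+1)$ as measures, then for every integer $M\ge1$,
$$\sum_{m\ge M}\Delta_m(G,H)\le C\Big(\frac{\log[(n+1)(M+1)]}{M}\Big)^{1/2}.$$

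*Proof:* We compare both posterior means with the observed proportion. The means $\bar X_m$ of an infinite Bernoulli sequence form a reversed martingale. By Jensen's inequality and Doob's $L^2$ inequality,
$$E_G\big[|\varphi_G(W)-\bar X_\tau|;\ \tau\ge M\big]\le E_G\sup_{m\ge M}|p-\bar X_m|\le M^{-1/2}.$$

Now let $|w|=m\ge M$ and $y=x(w)/m$. Pinsker's inequality gives $f_w(p)\le f_w(y)e^{-2m(p-y)^2}$. Also
$$U[f_w]=\Big[(m+1)\binom m{x(w)}\Big]^{-1}\ge\frac{f_w(y)}{m+1}.$$
Under $H$, the posterior probability of $\{|p-y|>\eta\}$ is thus at most $(n+1)(m+1)e^{-2m\eta^2}$. With $2m\eta^2=\log[(n+1)(m+1)^2]$ we get $|\varphi_H(w)-y|\le\eta+1/(m+1)$. This is at most the stated bound for every $m\ge M$. ∎

The last two lemmas give lower bounds, using Le Cam's two-point method and the standard device of matching moments. A *cell* is the set of all strings with a given length and a given number of successes.

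**Lemma 4.5.** Consider a common plan and priors $G,H$ with $nh_\infty^2(G,H)\le1/4$. Fix a cell, let $f$ be the common value of $f_w$ on it, and let $B$ be the sum of $b(w)$ over it. With $t=(G+H)[pf]/(G+H)[f]$,
$$R_n\ge B\,\big|\nu[(p-t)f]\big|/8.$$

*Proof:* Put $g=G[(p-t)f]=-H[(p-t)f]=\nu[(p-t)f]/2$. By symmetry we may assume $g\ge0$. Let $\pi_1$ have prior $G$ or $H$, and let all other priors be degenerate at $t$.

For a given rule, let $\psi$ be the conditional probability of selecting $\pi_1$, given the past data and the event that $W_1$ lies in the cell. It is the same function of the past data under both priors. By (2.1), the two regrets are at least $Bg\,E_G(1-\psi)$ and $Bg\,E_H\psi$. The two laws of the past data are within total variation distance $\sqrt n\,h_\infty\le1/2$. So the regrets have sum at least $Bg/2$. ∎

Let $G_0$ be the law of $\cos^2(\theta/2)$ for $\theta$ uniform on $(0,\pi)$. Define a signed measure $\mu_m$ by
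$$\mu_m[g]=\frac1\pi\int_0^\pi g(\cos^2(\theta/2))\cos((m+1)\theta)\,d\theta.$$
Then $|\mu_m|\le G_0$. By orthogonality of the cosines,
$$\mu_m[p^j]=0\quad(0\le j\le m),\qquad\mu_m[p^{m+1}]=4^{-m-1}.\tag{4.8}$$
In particular, $G_0\pm A\mu_m$ are priors for $0\le A\le1$.

**Lemma 4.6.** For a common plan let $\chi_m=\sum_wb(w)\mu_m[f_w]^2/G_0[f_w]$. Then for every $m\ge0$,
$$R_n\ge\frac{2^{-m}q_m}{16(m+1)\sqrt{1+8n\chi_m}}\ge\frac{2^{-m/2}\,t_{mn}}{64(m+1)}.\tag{4.9}$$

*Proof:* Take $G=G_0+A\mu_m$ and $H=G_0-A\mu_m$, with $A=(1+8n\chi_m)^{-1/2}$. Since $(\sqrt y-\sqrt z)^2\le(y-z)^2/(y+z)$, we have $nh_\infty^2\le2nA^2\chi_m\le1/4$.

Some cell of length $m$ has $B\ge2^mq_m/(m+1)$. For this cell, (4.8) gives $|\nu[(p-t)f]|=2A\,4^{-m-1}$. Lemma 4.5 now proves the first inequality.

Only strings longer than $m$ contribute to $\chi_m$, and $|\mu_m|\le G_0$. Hence $\chi_m\le P_{G_0}(\tau>m)\le2^{m+1}u_m$, which proves the second. ∎

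**Proof of Theorem 4.1.** By (4.5), inequality (4.2) will follow if, for every plan and prior,
$$E\sum_m\Delta_m(G,G_n^*)\le C\rho^{1/10},\qquad\text{where }\rho=\max(\rho_n,n^{-1/2}).\tag{4.10}$$
Put
$$\lambda=\log(1/\rho),\quad m_0=\lfloor2\lambda/5\rfloor,\quad s=\lfloor m_0/2\rfloor+1,\quad M=\lceil n^{1/9}\rceil.$$
Then $\lambda/5\le s\le\lambda/5+1$ and $\lambda\le\frac12\log n$. If $s<3$, then $\rho\ge e^{-10}$, and (4.10) holds because its left side is at most 1. So let $s\ge3$. We treat three ranges of $m$.

For $m\le m_0$, (4.6) gives a total of at most
$$C(m_0+2)^28^{m_0}\rho\le C(\lambda+1)^2\rho^{1-(2/5)\log8}\le C\rho^{1/10},$$
since $1-(2/5)\log8>0.16$.

For $m_0<m<M$ we have $l=m+1-s\ge s$. Lemmas 4.3 and 3.1 give a total of at most
$$C\,3^sM^3n^{-1/2}+2e^{-s/2}\sum_{l\ge s}(s/l)^{s/2}.$$
Since $3^s\le3n^{0.11}$, the first term is at most $Cn^{0.11+1/3-1/2}\le Cn^{-1/20}$. The series is at most $1+2s/(s-2)\le7$, so the second term is at most $14\rho^{1/10}$.

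For $m\ge M$, Lemma 4.4 gives a total of at most $Cn^{-1/18}\sqrt{\log(n+1)}\le Cn^{-1/20}$. As $n^{-1/20}\le\rho^{1/10}$, this proves (4.10).

Suppose (a) holds. Each plan $a_i$ then has $u_m>0$ for all $m$, so $t_{mn}\to0$ for each $m$. Since $t_{mn}\le2^{-m}$, we get $\rho_{in}\to0$, and (b) follows from (4.2). Trivially (b) implies (c).

Suppose (a) fails, say because $\tau_1$ has a largest possible value $N$. Choose a string $w$ of length $N$ with $P(W_1=w)>0$. Let $\pi_1$ have prior $G_0+\mu_N$ or $G_0-\mu_N$, and let the other priors be degenerate at $t=\varphi_{G_0}(w)$. Every likelihood is a polynomial of degree at most $N$ in $p_1$. By (4.8), the past and present data have the same law under both priors.

On $\{W_1=w\}$, however, the two posterior means of $p_1$ are $t+\eta$ and $t-\eta$ in some order, with $\eta=4^{-N-1}/G_0[f_w]$. For every rule and every $n$, the two regrets therefore have sum at least $\eta P(W_1=w)>0$. So (c) fails. ∎

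**Proof of Theorem 4.2.** The upper bound is (4.2). Since $(m+1)2^{-m/2}\le3/2$ and $t_{mn}\le2^{-m}$, inequality (4.9) gives $R_n\ge2^{-m}t_{mn}/96\ge t_{mn}^2/96$ for every $m$. ∎

**Proof of Corollary 4.1.** (i) For each $m$, sampling continues with certainty after some string of length $m$. Hence $u_m\ge2^{-m}$ and $\rho_n\le n^{-1/2}$.

(ii) Put $y_m=2^{-m}q_m$. Suppose (4.3) holds; we may assume $\beta\ge2$. If $y_m\le n^{-1/\beta}$, then $t_{mn}\le n^{-1/\beta}$. Otherwise
$$t_{mn}\le(\gamma n)^{-1/2}y_m^{1-\beta/2}\le\gamma^{-1/2}n^{-1/\beta}.$$
So $\rho_n$ decreases polynomially, and by Theorem 4.2 so does $R_n$.

Conversely, let $R_n=O(n^{-\alpha})$. Then the plan is unbounded, and $\rho_n\le Kn^{-\alpha/2}$ for some $K$. Taking $n=\lceil1/u_m\rceil$ gives $y_m/\sqrt3\le Ku_m^{\alpha/2}$, which is (4.3). ∎

**Remark 4.1.** Polynomial rates also hold under adaptive allocation. Suppose that the design is nonrandomized and that, for a constant $\kappa$ and all $i,m$, some possible history of at most $\kappa(m+1)$ trials includes $m+1$ trials from $\pi_i$. For fixed $\mathbf G$, the other parameters lie in some interval $[\eta,1-\eta]$ with positive probability. So the plan $a_i$ has $u_m\ge\gamma\eta^{\kappa(m+1)}$ for some $\gamma>0$, and it satisfies (4.3). By (4.2), $D(\mathbf G,d_n^*)=O(n^{-\alpha})$, with $\alpha>0$ depending on $\mathbf G$ and $\kappa$.

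An example is play-the-winner sampling for $k=2$ with a fixed starting population, stopped when the success counts differ by a given amount (Sobel and Weiss, 1970). There a history of failures suffices.

**Remark 4.2.** If an unbounded common plan has $m^{-1}\log u_m\to-\infty$, then $\log R_n/\log\rho_n\to1$. Indeed, for $0<\varepsilon<1$ we have $t_{mn}^\varepsilon\le q_m^\varepsilon\le K_\varepsilon16^{-m}$ for some $K_\varepsilon$. Summing (4.6) over $m$ gives $R_n=O(\rho_n^{1-\varepsilon})$, while (4.9) gives $\rho_n^{1+\varepsilon}=O(R_n)$.

## 5. MINIMAX PROPERTIES

In this section we consider a common plan, and constants may depend on it. We say that the plan has *exponential tails* if $\sup_pP_p(\tau\ge m)\le Ce^{-cm}$. For every such plan, bounded or not, no rule improves much on $d_n^*$ in the worst case.

**Theorem 5.1.** If the plan has exponential tails, then for $n\ge2$,
$$\sup_{\mathbf G}D(\mathbf G,d_n^*)\le Ck(\log n)^6R_n.$$

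Applying (4.9) with any $m$ for which $q_m>0$ shows that every plan has
$$R_n\ge cn^{-1/2}.\tag{5.1}$$
We next give a condition under which this rate is attained.

**Definition 5.1.** A nonrandomized plan is *locally extendable* if there is an integer $L$ with the following property. For each $w$ with $b(w)=1$, some string $z$ with $|z|=|w|+1$ and $a(z)=1$ has the same first $(|w|-L)^+$ letters as $w$.

In words, changing at most the last $L$ outcomes of a record would have caused sampling to continue.

**Theorem 5.2.** Let the plan be locally extendable. If $E_{G_i}\tau^7\le K$ for all $i$, then $D(\mathbf G,d_n^*)\le Ckn^{-1/2}$, where $C$ depends only on $L$ and $K$. In particular, if the plan also has exponential tails, then for fixed $k$ the minimax regret has exact order $n^{-1/2}$, and $d_n^*$ attains this order.

Every unbounded nonrandomized plan has $\rho_n$ of order $n^{-1/2}$. The next result shows that $R_n$ can nevertheless be polynomially larger. So the two powers of $\rho_n$ in Theorem 4.2 cannot be made equal.

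**Theorem 5.3.** There is an unbounded nonrandomized plan with exponential tails for which $\limsup_n n^{2/5}R_n=\infty$.

**Proof of Theorem 5.1.** The argument follows the modulus of continuity principle of Donoho and Liu (1991). For arbitrary priors $G,H$, put
$$\lambda=(1+4nh_\infty^2(G,H))^{-1},\qquad H'=(1-\lambda)G+\lambda H.$$
By convexity, $nh_\infty^2(G,H')\le n\lambda h_\infty^2(G,H)\le1/4$. Also $G-H'=\lambda\nu$.

For any cell, Lemma 4.5 gives $\lambda B|\nu[(p-t)f]|\le8R_n$ for some $t\in(0,1)$. Moreover, $\lambda B|\nu[f]|$ is the difference between the probabilities of the cell under $G$ and $H'$, so it is at most $h_\infty(G,H')\le n^{-1/2}$. Hence each cell contributes at most $(8R_n+n^{-1/2})/\lambda$ to (4.4). There are at most $T^2$ cells of length less than $T$, so (5.1) gives
$$\sum_{m<T}\Delta_m(G,H)\le CT^2R_n\big(1+4nh_\infty^2(G,H)\big).\tag{5.2}$$

Choose an integer $1\le T\le C\log n$ with $\sup_pP_p(\tau\ge T)\le1/n$. Then $h_\infty^2\le h_T^2+2/n$ and $\sum_{m\ge T}\Delta_m\le1/n$. Put $H=G_n^*$ in (5.2) and take expectations. Lemma 3.1 and (5.1) yield $E\sum_m\Delta_m\le CT^6R_n$. Now apply (4.5). ∎

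**Proof of Theorem 5.2.** Fix $m$ and put $l=(m-L)^+$. Write each $w$ of length $m$ with $b(w)=1$ as $w=vy$, where $|v|=l$. Let $z=vy'$ be the string given by Definition 5.1. Expand $(p-\varphi_H(w))f_y$ along $y'$ by Lemma 4.1, and multiply by $f_v$. This expresses $(p-\varphi_H(w))f_w$ as a combination of the $f_{z_{(j)}}$, $l\le j\le m+1$, with coefficients at most $2^{L+1}$ in absolute value.

Each of these strings has $a=1$ and arises from at most $2^L$ strings $w$. So (3.4) gives
$$\Delta_m(G,H)\le C\,h_{m+1}\big(P_G(\tau\ge l)^{1/2}+h_{m+1}\big).$$
Markov's inequality gives $P_G(\tau\ge l)\le C(m+1)^{-7}$. By Lemma 3.1, for every integer $M\ge1$,
$$E\sum_m\Delta_m(G,G_n^*)\le C\sum_{m<M}\Big(\frac{(m+1)^{-3/2}}{\sqrt n}+\frac{(m+1)^4}{n}\Big)+KM^{-7}.$$
For $M=\lceil n^{1/10}\rceil$ this is at most $Cn^{-1/2}$. The theorem follows from (4.5) and (5.1). ∎

**Proof of Theorem 5.3.** Call a string *alternating* if it is an initial segment of $1010\ldots$. Such a string of length $m$ has probability at most $2^{1-m}$ for every $p$.

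After $m$ trials, let the plan continue if the record is alternating, or if $1000^j\le m<200\cdot1000^j$ for some $j\ge1$. Otherwise let it stop. This plan is nonrandomized and unbounded. If $\tau>m$, the record begins with an alternating string of length at least $m/200-1$. So the plan has exponential tails.

Fix $j\ge1$ and let $N=200\cdot1000^j$. Every string of length $N$ whose first $N/200$ letters form an alternating string can be reached, and the plan stops at all but one of them. Hence
$$q_N\ge2^{-N/200-1}.\tag{5.3}$$

We now bound $\chi_N$. Records of length at most $N$ contribute nothing. Those of length at least $5N$ begin with an alternating string of length $5N-1$, so together they contribute at most $2^{2-5N}$.

For each $m$ with $N<m<5N$ there is exactly one record $w$ of length $m$, and it is alternating except for its last letter. Thus $f_w=[p(1-p)]^r g$, where $r=\lfloor(m-1)/2\rfloor$ and $g$ is a product of one or two factors $p$ or $1-p$. With $p=\cos^2(\theta/2)$ we have $p(1-p)=\frac14\sin^2\theta$. Therefore
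$$G_0[f_w]\ge G_0\big[(p(1-p))^{r+2}\big]=16^{-r-2}\binom{2r+4}{r+2}\ge\frac{c\,4^{-r}}{r+1}.$$
On the other hand,
$$\mu_N[f_w]=\frac1{2\pi}\int_{-\pi}^{\pi}f_w(\cos^2(\theta/2))\,e^{\mathrm i(N+1)\theta}\,d\theta.$$
The integrand is entire and periodic, so we may move the path to $\operatorname{Im}\theta=\log2.4$. On that line $|g|\le C$ and $|p(1-p)|\le\frac14\cosh^2(\log2.4)<0.496$. Hence $|\mu_N[f_w]|\le C(0.496)^r(2.4)^{-N}$. Since $4(0.496)^2<1$,
$$\chi_N\le C(2.4)^{-2N}\sum_{r\ge0}(r+1)\big(4(0.496)^2\big)^r+2^{2-5N}\le C(2.4)^{-2N}.$$

Take $n=\lceil(2.4)^{2N}\rceil$. By (4.9) and (5.3), $R_n\ge c\,2^{-1.005N}/N$. Since
$$\frac{1.005\log2}{2\log2.4}<0.398,$$
we conclude that $n^{2/5}R_n\to\infty$ as $j\to\infty$. ∎

**Remark 5.1.** Wald's (1947) sequential probability ratio test continues while $-B<x(w)-\gamma|w|<A$, where $A,B>0$ and $0<\gamma<1$. If $A+B>1$, then from each point of the continuation region at least one outcome stays in the region. So the plan is locally extendable with $L=1$. A run of equal outcomes of a fixed length forces stopping, so the plan has exponential tails. Its minimax regret therefore has order $n^{-1/2}$. Inverse sampling is also locally extendable with $L=1$.

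**Remark 5.2.** With a fixed sample size $N\ge1$, the minimax regret does not tend to zero. Suppose that after trial $N$ we continue for as long as the whole record is alternating. This adds at most $2^{2-N}$ trials on average, for every $p$. The new plan is locally extendable with $L=N$ and has exponential tails. Relative to the Bayes risk for all the trials performed, its minimax regret has order $n^{-1/2}$, with a constant depending on $N$ and $k$.

**Remark 5.3.** The exponents $1/10$ and $1/20$ have not been optimized. By Corollary 4.1 and Theorem 5.3, the best exponent valid for all unbounded nonrandomized common plans lies between $1/20$ and $2/5$. We have not determined its value.
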